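# Power Up, Prune Down: Sharp Thresholds for Sparsified Graph Powering

Claude

*Autonomous unpublished manuscript*

## Abstract

The variable power network joins nodes within distance $r$ and then prunes the resulting dense graph. Its spectral guarantee concerns the operator before pruning. We ask how much pruning the communities survive, in a sparse block model with mean degree $d$ and edge correlation $\lambda$. The critical mean degree for graph neural networks is $\min\{\lambda^{-2r},d^{r/2}\}$, up to subexponential factors. Below it, the pruned graph adds nothing to a node's own features, for every pairwise feature-based pruning rule. Above it, under uniform pruning, we find the exponent of the optimal label rate at every fixed depth $L\ge2$. When $d\lambda^4<1$, a nonlinear operator attains this exponent and succeeds even after spectral separation is lost. Finally, any mean degree $\omega(\log n)$ suffices for a global estimator, so pruning hides the communities long before it erases them.

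## 1 Introduction

Graph powering repairs the spectrum of a sparse graph by joining all nodes within distance $r$ (Abbe et al. 2018). Jin et al. (2019) brought it to graph convolutional networks through the variable power operator $\sum_k\theta_kA^{[k]}$, where $A^{[k]}$ indicates the pairs at distance $k$. Their spectral theorem is about this operator. Their variable power network (VPN), however, runs on a sparsified version, in which each node keeps only a few neighbors with similar features.

### 1.1 What Does Pruning Cost?

We use the two-community stochastic block model $G$. The spins $\sigma_i\in\{\pm1\}$ are independent and uniform. An edge has probability $a/n$ between equal spins and $b/n$ otherwise, where $a>b>0$. Put
$$d=\frac{a+b}2,\qquad \lambda=\frac{a-b}{a+b},\qquad \lambda^2=d^{-\beta}.$$
We assume the Kesten–Stigum condition $d\lambda^2>1$, so that $0<\beta<1$.

Given the spins, the features $X_i\sim P_{\sigma_i}$ are independent of each other and of $G$. The laws $P_\pm$ are arbitrary, and we call the features *uninformative* if $P_+=P_-$.

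**Definition 1 (Sparsified operator).** A *pruning rule with budget $p$* is a symmetric measurable function $h$ with values in $[0,1]$ such that
$$\mathbb E\,h(x,X)\le p\quad\text{for all }x,\qquad X\sim\tfrac12(P_++P_-).\tag{1}$$
Each pair at distance $1,\dots,r$ is kept independently with probability $h(X_i,X_j)$. The kept pairs form a graph $\bar G$. Those at distance $k$ have adjacency matrix $\bar A^{[k]}$, and $\bar A_\theta=\sum_{k=1}^r\theta_k\bar A^{[k]}$. *Uniform pruning* means $h\equiv p$.

Thresholding a distance between features is one such rule. Both $h$ and $P_\pm$ may depend on $n$. Except in Theorem 6, we write $p=d^{-(1-\kappa)r}$ with $\kappa\in[0,1]$ fixed. The budget then allows a mean degree of order $d^{\kappa r}$.

**Definition 2 ($L$-hop classifier).** Let $o$ be a uniformly random test node, and set $Y_o=0$. For the other nodes, independently, let $Y_i=\sigma_i$ with probability $\delta$ and $Y_i=0$ otherwise. An *$L$-hop classifier* $\hat\sigma_o\in\{\pm1\}$ is any randomized function of the ball of radius $L$ around $o$ in $\bar G$. It sees the features, the labels $Y$, the original degrees and the length $k$ of each edge. The largest possible *advantage* $\mathbb E[\hat\sigma_o\sigma_o]$ is denoted by $\mathrm{Adv}_L$.

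This class contains every $L$-layer network built on $\bar A_\theta$ whose weights are fixed in advance, possibly with full knowledge of the model.

**How many neighbors must each node keep for the powered graph to remain useful?**

### 1.2 How Many Neighbors Are Enough?

Throughout, $n\to\infty$, $r\to\infty$ and $(L+1)r\le\frac14\log_dn$. Define
$$\kappa^*=\min\{\beta,\tfrac12\},\qquad
\gamma=\begin{cases}\kappa-\beta,&\beta\le\frac12,\\ (1-\beta)(2\kappa-1),&\beta>\frac12.\end{cases}$$
The exponent $\gamma$ has the sign of $\kappa-\kappa^*$. The case $\beta>\frac12$ is the case $d\lambda^4<1$.

**Theorem 3 (Collapse to a feature-only classifier).** For all feature laws, pruning rules and label rates,
$$\mathrm{Adv}_L\le\|P_+-P_-\|_{\rm TV}+\sqrt{2I}+o(1),\qquad I=\sum_{\ell=1}^L\big(8L^3r^3d^{\gamma r}\big)^\ell .$$
Hence, if $\kappa<\kappa^*$ and $L=d^{o(r)}$, no $L$-hop classifier is asymptotically better than the best function of $X_o$ alone. This holds even when every other node is labeled.

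To show that $\kappa^*$ is sharp, we isolate the topological signal, as Jin et al. do in their block model experiments.

**Theorem 4 (Optimal label rate).** Let the features be uninformative. Fix $\kappa>\kappa^*$, $L\ge2$ and $\varepsilon>0$.

**(i)** If $\delta\le d^{-(\gamma L+\varepsilon)r}$, then $\mathrm{Adv}_L\to0$ for every pruning rule.

**(ii)** If $\delta\ge d^{-(\gamma L-\varepsilon)r}$ and pruning is uniform, then a polynomial-time $L$-hop classifier has advantage bounded away from zero. When $\beta\le\frac12$, this holds for every rule with equality in (1).

Thus each layer divides the number of labels needed by $d^{\gamma r+o(r)}$. The spectrum has its own threshold, at $\kappa=\beta$.

**Proposition 5 (Spectral separation after pruning).** Let pruning be uniform and $r=\lfloor c\log_dn\rfloor$, with $0<c\le\frac1{12}$.

**(i)** If $\kappa>\beta$, then with high probability $\bar A^{[r]}$ has two eigenvalues of orders $pd^r$ and $p(d\lambda)^r$, and the rest are $o(p(d\lambda)^r)$. Its two leading eigenvectors are asymptotically aligned with those of $A^{[r]}$.

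**(ii)** Let $\kappa<\beta$, let $\theta\neq0$ be deterministic, and put $V=p\sum_k\theta_k^2d^k$. For any $\omega_n\to\infty$, the projection of $\sigma/\sqrt n$ on the eigenvectors of $\bar A_\theta$ with eigenvalue of modulus at least $\omega_n\sqrt V$ tends to zero in probability.

Here $V$ is the mean squared row norm on the limiting tree, so $\sqrt V$ is the scale of the bulk. For $\frac12<\kappa<\beta$, no choice of weights gives a dominant eigenvector correlated with $\sigma$, yet two hops suffice for classification. For example, $a=8$ and $b=2$ give $\beta\approx0.63$.

**Theorem 6 (Global recovery).** There is $a_0=a_0(d,\lambda)>0$ with the following property. Let pruning be uniform, with $pd^r/\log n\to\infty$ and $r\le\frac18\log_dn$. For every fixed $\delta>0$, some randomized function of $(\bar A^{[r]},Y,o)$ has advantage at least $a_0-o(1)$.

We do not know how to compute this estimator efficiently. For uniform pruning and logarithmic $r$, the results are summarized below. The first two rows hold up to factors $d^{o(r)}$.

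| Method | Mean degree needed |
|---|---|
| Dominant eigenvectors | $\lambda^{-2r}$ |
| Best $L$-hop classifier, $L\ge2$ | $\min\{\lambda^{-2r},d^{r/2}\}$ |
| Unrestricted estimator | any $\omega(\log n)$ suffices |

### 1.3 Related Works

**Powering and robustness.** Abbe et al. (2018) and Stephan and Massoulié (2019) proved spectral separation for unpruned distance matrices. The former also suggested sparsifying after powering. The robustness theorems of Stephan and Massoulié (2019) and Abbe and Ralli (2020) allow changes to $G$ at a small power of $n$ nodes. Pruning instead removes almost all entries of the powered matrix. We know of no earlier threshold for it.

**Local classification.** Kanade, Mossel and Schramm (2014) studied local algorithms with few labels. Baranwal, Fountoulakis and Jagannath (2023) and Baranwal (2026) studied distance-based message passing and the value of depth. These works observe the original graph. Our impossibility results use an inequality of Evans et al. (2000), and our estimators extend the second-moment argument of Kesten and Stigum (1966).

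**The exponent one half.** The scale $d^{r/2}$ has a precedent in branching random walks on trees, whose limit sets have at most half the boundary dimension in the weak survival phase (Hueter and Lalley 2000). Common neighbors and disjoint short paths are established tests of latent proximity (Sarkar, Chakrabarti and Moore 2010; Abraham et al. 2013). Chin et al. (2025) beat the Kesten–Stigum bound efficiently with more than $\sqrt n$ communities. Here a similar gain appears with two communities.

## 2 Shapes: Counting Walks in a Powered Tree

**Reduction to a tree.** Let $T$ be the Galton–Watson tree with root $o$ and Poisson$(d)$ offspring. The root spin is uniform, and each edge flips the spin independently with probability $(1-\lambda)/2$. We write $|xy|$ for the unpowered distance, so $\mathbb E[\sigma_x\sigma_y\mid T]=\lambda^{|xy|}$.

We use two facts from Bordenave, Lelarge and Massoulié (2015), valid for $R\le\frac14\log_dn$.

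- **(T1)** The ball of radius $R$ around $o$ in $G$, with its spins, is within total variation distance $O(n^{-1/5})$ of the corresponding ball in $T$.
- **(T2)** With high probability, every node has at most $Cd^k\log n$ nodes at distance $k$, for all $k\le R$.

An $L$-hop classifier depends only on the decorated ball of radius $(L+1)r$ in $G$. It therefore suffices to prove Theorems 3 and 4 on $T$. Constants $c,C>0$ never depend on $n$, $r$ or $\delta$.

**Shapes.** A *shape* is a finite tree with a list of marked nodes that includes all leaves, up to isomorphism. Marks may coincide. Every list of nodes in a tree spans a shape.

Let $e(S)$ be the number of edges of a shape $S$. Let $\mathbb P_S$ and $\mathbb E_S$ refer to the tree obtained by attaching an independent copy of $T$ at every node of $S$. The one-point shape gives $T$ itself. If $S'$ extends $S$ by further marks $z$, then for $f\ge0$,
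$$\mathbb E_S\sum_{z\text{ extending }S\text{ to }S'}f(\text{tree},z)=d^{\,e(S')-e(S)}\,\mathbb E_{S'}f.\tag{2}$$
This follows one edge at a time from the Poisson identity $\mathbb E[Ng(N-1)]=d\,\mathbb Eg(N)$.

**Lemma 7 (Shape counts).**

**(a)** Consider the shapes of lists $x_0,\dots,x_q$ with prescribed step lengths $|x_{i-1}x_i|$ summing to $\Sigma$. Write $D=|x_0x_q|$. Then $D\le e\le(\Sigma+D)/2$. At most $(q(k+1))^q$ of these shapes have $\Sigma-D\le k$, and
$$\sum_Sd^{\,e}\lambda^{D}\le C_q(d\lambda)^\Sigma .$$

**(b)** Let $S$ have at most $q$ marks, including $x$ and $y$. Summing over extensions by one mark $z$ with $|xz|=k$ and $|zy|=l$,
$$\sum_{S'}d^{\,e(S')-e(S)}\le C_q\,d^{(k+l-|xy|)/2}.$$

## 3 From Pruned Back to Full Powers

**Trading range for density.** A straight walk of $L$ kept edges of length $r$ ends at distance $Lr$. There are about $d^{\kappa Lr}$ such walks, and each endpoint has squared correlation $d^{-\beta Lr}$ with $\sigma_o$. This suggests the exponent $\kappa-\beta$.

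Walks that fold back offer an alternative. Two nodes at even distance $u$ have about $p^2d^{r-u/2}$ common neighbors in $\bar A^{[r]}$. Two hops should therefore see a full ball of radius $2(2\kappa-1)r$, which suggests the exponent $(1-\beta)(2\kappa-1)$. Raw walk counts overweight the nearest nodes in that ball, so we threshold them.

**The thresholded operator.** Write $L=g_1+\dots+g_\ell$ with $g_i\in\{2,3\}$, and put $m=8\ell$. Let $F_i(x,y)=1$ if $x\ne y$ and $\bar A^{[r]}$ contains $m$ internally disjoint paths with $g_i$ edges from $x$ to $y$. Otherwise let $F_i(x,y)=0$. Our statistic is
$$Z=(F_1\cdots F_\ell Y)_o.\tag{3}$$
It depends only on the $L$-hop ball, and it is computable in polynomial time for fixed $L$.

**Soft spheres.** We isolate the property that makes (3) work. Let $F_1,\dots,F_\ell$ be any symmetric $0/1$ functions of pairs of nodes. We require them to be defined invariantly from the unrooted tree and from randomness independent of $(\sigma,Y)$. We call them *soft spheres of radii $t_1,\dots,t_\ell\ge1$* if the following hold.

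- **(S1)** For every shape with at most $2\ell+1$ marks, and any marks $x,y$,
$$\mathbb P_S(F_i(x,y)=1)\le C_0\,d^{-4\ell(|xy|-t_i)}.$$
- **(S2)** If $S$ is a path with consecutive marks $x_0,\dots,x_\ell$ at spacings $t_1,\dots,t_\ell$, then $\mathbb P_S(F_i(x_{i-1},x_i)=1\text{ for all }i)\ge c_0$.

**Lemma 8.** Consider soft spheres with $t=\sum_it_i$. If $\delta(d\lambda^2)^t\ge t^{2\ell}$, then a randomized rounding of (3) has advantage at least a positive constant depending only on $d,\lambda,\ell,c_0,C_0$.

**Proposition 9.** Under uniform pruning with $\frac12<\kappa<1$, the thresholded operators are soft spheres for large $r$. Their radii are $t_i=g_i(2\kappa-1)r+O(\log r)$, and $c_0,C_0$ do not depend on $r$.

## 4 Conclusion

Sparsified powering has distinct spectral, local and global regimes. At a fixed mean degree $K=d^{\kappa r}$, the exponent $\gamma r$ equals $\log_dK-\beta r$ or $(1-\beta)(2\log_dK-r)$. Both decrease in $r$. With uninformative features, a lower power without pruning is therefore better than a higher power pruned to the same degree.

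Our results are asymptotic in $r$, so they do not contradict the gains that Jin et al. report for small orders. Their implementation has bounded mean degree, which corresponds to $\kappa=0$. It also adapts thresholds to the graph and prunes again using learned embeddings. Definition 1 does not cover these two steps.

We leave open the critical window at $\kappa^*$, and the local threshold for general rules when $\beta>\frac12$. We also do not know whether any polynomial-time algorithm succeeds for $0<\kappa<\kappa^*$.

## References

- Abbe, E.; Boix, E.; Ralli, P.; and Sandon, C. 2018. Graph powering and spectral robustness. arXiv:1809.04818.
- Abbe, E.; and Ralli, P. 2020. An Alon–Boppana theorem for powered graphs and generalized Ramanujan graphs. arXiv:2006.11248.
- Abraham, I.; Chechik, S.; Kempe, D.; and Slivkins, A. 2013. Low-distortion inference of latent similarities from a multiplex social network. *SODA*.
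- Baranwal, A. 2026. The value of depth in message passing on sparse graphs: A Kesten–Stigum dichotomy. arXiv:2607.16676.
- Baranwal, A.; Fountoulakis, K.; and Jagannath, A. 2023. Optimality of message-passing architectures for sparse graphs. arXiv:2305.10391.
- Blumer, A.; Ehrenfeucht, A.; Haussler, D.; and Warmuth, M. 1987. Occam's razor. *Inf. Process. Lett.* 24.
- Bordenave, C.; Lelarge, M.; and Massoulié, L. 2015. Non-backtracking spectrum of random graphs: Community detection and non-regular Ramanujan graphs. *FOCS*; full version arXiv:1501.06087.
- Chin, B.; Mossel, E.; Sohn, Y.; and Wein, A. 2025. Stochastic block models with many communities and the Kesten–Stigum bound. arXiv:2503.03047.
- Evans, W.; Kenyon, C.; Peres, Y.; and Schulman, L. 2000. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.* 10.
- Hueter, I.; and Lalley, S. 2000. Anisotropic branching random walks on homogeneous trees. *Probab. Theory Relat. Fields* 116.
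- Jin, M.; Chang, H.; Zhu, W.; and Sojoudi, S. 2019. Power up! Robust graph convolutional network via graph powering. arXiv:1905.10029.
- Kanade, V.; Mossel, E.; and Schramm, T. 2014. Global and local information in clustering labeled block models. arXiv:1404.6325.
- Kesten, H.; and Stigum, B. 1966. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.* 37.
- Sarkar, P.; Chakrabarti, D.; and Moore, A. 2010. Theoretical justification of popular link prediction heuristics. *COLT*.
- Stephan, L.; and Massoulié, L. 2019. Robustness of spectral methods for community detection. *COLT*.
- Tropp, J. 2012. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

## A Proof of Lemma 7

**(a)** The walk through $x_0,\dots,x_q$ crosses each edge of the geodesic $[x_0,x_q]$ at least once, and each other edge of the shape at least twice. Hence $D\le e$ and $D+2(e-D)\le\Sigma$.

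Build the shape one mark at a time. The geodesic from $x_{i-1}$ to $x_i$ stays in the existing tree up to some node $y_i$ and then uses only new edges. So $y_i$ determines the extension. We have $\sum_i|x_{i-1}y_i|=\Sigma-e\le k$, and $y_i$ lies on one of at most $q$ geodesics from $x_{i-1}$ to an existing mark. This leaves at most $q(k+1)$ choices at each step.

Finally,
$$d^e\lambda^D\le(d\lambda)^\Sigma(d\lambda^2)^{-(\Sigma-D)/2}.$$
Since $d\lambda^2>1$, the polynomial count makes the sum over $\Sigma-D$ converge.

**(b)** The distances determine the projection $w$ of $z$ on $[x,y]$, and $|wz|=(k+l-|xy|)/2$. The extension is determined by the last node of $[w,z]$ in $S$. At most $q$ nodes of $S$ lie at distance $i$ from $w$, and each contributes at most $d^{|wz|-i}$. Summing over $i$ proves the claim. ∎

## B Proofs of Theorem 3 and Theorem 4(i)

**An information bound.** Fix a tree and a finite set $B$ of nodes. Let $Q_\pm$ be the law of $\sigma_B$ given $\sigma_o=\pm1$. The inequality of Evans et al. (2000) is
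$$\|Q_+-Q_-\|_{\rm TV}^2\le2\sum_{v\in B}\lambda^{2|ov|}.\tag{4}$$

We recall a proof. For an observation of a uniform spin with posterior mean $M$, put $H=1-\mathbb E\sqrt{1-M^2}\le1$. This is one minus the Hellinger affinity of the two conditional laws. It is therefore subadditive over conditionally independent observations. Passing from a child's spin to its parent's replaces $M$ by $\lambda M$. By convexity of $x\mapsto1-\sqrt{1-x}$, this multiplies $H$ by at most $\lambda^2$. Induction gives $H\le\sum_B\lambda^{2|ov|}$ at the root, and $\|Q_+-Q_-\|_{\rm TV}^2=(\mathbb E|M|)^2\le2H$.

**The information within reach.** Consider a random subgraph of the $r$-th power of $T$. Suppose that, given $T$, each self-avoiding path with $\ell$ edges is present with probability at most $(4p)^\ell$. Let $B$ be its ball of radius $L$ around $o$, with $o$ removed. We claim that
$$\mathbb E\sum_{v\in B}\lambda^{2|ov|}\le I.\tag{5}$$

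Let $N_{\ell,t}$ count the nodes at depth $t$ reached by a self-avoiding path with $\ell$ edges. Only $1\le t\le\ell r$ can occur. There are $r^\ell$ choices of step lengths. By Lemma 7(a), each has at most $(2\ell^2r)^\ell$ shapes, and those ending at depth $t$ have $e\le(\ell r+t)/2$. Also, generation $t$ has mean size $d^t$. By (2),
$$\mathbb EN_{\ell,t}\le(8\ell^2r^2)^\ell\min\big\{d^t,\ d^{\,t/2+(\kappa-1/2)\ell r}\big\}.$$

We now multiply the minimum by $\lambda^{2t}=d^{-\beta t}$.

- If $\beta\le\frac12$, the second entry and $t\le\ell r$ give at most $d^{(\kappa-\beta)\ell r}$.
- If $\beta>\frac12$, we use $\min\{x,y\}\le x^{2\beta-1}y^{2-2\beta}$. The terms in $t$ cancel, leaving $d^{(1-\beta)(2\kappa-1)\ell r}$.

In both cases the bound is $d^{\gamma\ell r}$. Summing over $t$ and $\ell$ proves (5).

**Theorem 4(i).** Integrating the features from the far end of a path shows, by (1), that the path is kept with probability at most $p^\ell$. With uninformative features, the tree, the features, $\bar G$ and the set of labeled nodes carry no information about the spins. Condition on all of them and apply (4) to the labeled nodes in the ball. Then (5) and Jensen's inequality bound the advantage by $\sqrt{2\delta I}$. This tends to zero because $I\le r^Cd^{\gamma Lr}$.

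**Theorem 3.** Now the pruning depends on the spins, so we dominate it. For $v\ne o$, draw independent $X_v^+\sim P_+$ and $X_v^-\sim P_-$, and set $X_v=X_v^{\sigma_v}$. Put $X_o^+=X_o^-=X_o$. Realize the pruning through the events $U_{xy}\le h(X_x,X_y)$, with independent uniform variables $U_{xy}$. Let $\bar G^+\supseteq\bar G$ keep a pair within distance $r$ whenever
$$U_{xy}\le\sum_{s,s'\in\{\pm\}}h(X_x^s,X_y^{s'}).$$
For $y\ne o$, the right side has mean at most $4p$ over $X_y^\pm$. So (5) applies to the punctured ball $B$ of $\bar G^+$.

Let $\mathcal W$ consist of $T$, all $X_v^\pm$, all $U_{xy}$ and the set of labeled nodes. It determines $B$, and the classifier's input is a function of $(\mathcal W,\sigma_B)$. Given $\mathcal W$, the root spin has probabilities $\pi_\pm=\mathbb P(\sigma_o=\pm1\mid X_o)$. Given also $\sigma_o=\pm1$, the vector $\sigma_B$ has law $Q_\pm$. The conditional advantage is thus at most
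$$\|\pi_+Q_+-\pi_-Q_-\|_1\le|\pi_+-\pi_-|+\|Q_+-Q_-\|_{\rm TV}.$$
The first term has mean $\|P_+-P_-\|_{\rm TV}$. By (4) and (5), the second has mean at most $\sqrt{2I}$. ∎

## C Proof of Lemma 8

**Rounding.** Suppose that $\mathbb E[Z\sigma_o]>0$, and put $s=\mathbb EZ^2/(2\mathbb E[Z\sigma_o])$. Output a random sign whose conditional mean is $Z/s$ clipped to $[-1,1]$. Clipping changes a number $x$ by at most $x^2/4$, so the advantage is at least
$$\frac{\mathbb E[Z\sigma_o]}s-\frac{\mathbb EZ^2}{4s^2}=\frac{\mathbb E[Z\sigma_o]^2}{\mathbb EZ^2}.\tag{6}$$

**First moment.** Expand (3) over walks. Every term of $\mathbb E[Z\sigma_o]$ is nonnegative. By (2) and (S2), the straight shape alone gives
$$\mathbb E[Z\sigma_o]\ge c_0\delta(d\lambda)^t.$$

**Second moment.** Two walks from $o$, ending at $v$ and $w$, form one walk from $v$ to $w$ with $2\ell$ steps. Let $u_j$ be the length of step $j$, and let $\tau_j$ be the radius of the soft sphere that it uses. Then $\sum_j\tau_j=2t$. By Hölder's inequality and (S1), all $2\ell$ indicators equal one with probability at most
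$$C\prod_jd^{-2(u_j-\tau_j)_+}.$$

Given the tree, $\mathbb E[Y_vY_w]\le\delta^2\lambda^{D}+\delta\mathbf 1_{D=0}$, where $D=|vw|$. With $\Sigma=\sum_ju_j$, identity (2) and Lemma 7(a) give
$$\mathbb EZ^2\le C\sum_{u_1,\dots,u_{2\ell}\ge0}\Big(\prod_jd^{-2(u_j-\tau_j)_+}\Big)\Big(\delta^2(d\lambda)^\Sigma+\delta(\Sigma+1)^{2\ell}d^{\Sigma/2}\Big).$$
Both $d\lambda$ and $\sqrt d$ lie in $(1,d)$. The exponential factors therefore decay geometrically on both sides of $u_j=\tau_j$, and
$$\mathbb EZ^2\le C\delta^2(d\lambda)^{2t}+C\delta t^{2\ell}d^t.$$
By hypothesis, the second term is at most a constant times the first. Now apply (6). ∎

## D Proof of Proposition 9

For $g\in\{2,3\}$, put
$$\Lambda_g(u)=p^gr^{g-2}d^{(gr-u)/2}.$$
Let the radius $t$ be the largest integer with $t\equiv gr\pmod2$ and $\Lambda_g(t)\ge1$. Then $\Lambda_g(t)<d$ and $t=g(2\kappa-1)r+O(\log r)$.

**Property (S1).** Let $|xy|=u$. Extend a shape by the interior nodes of a walk from $x$ to $y$ with $g$ steps of length $r$. The total weight $\sum_{S'}d^{e(S')-e(S)}$ is at most $Cp^{-g}\Lambda_g(u)$. For $g=2$, this is Lemma 7(b). For $g=3$, fix $k=|xz_2|$, then add $z_2$ and afterwards $z_1$. The weight is at most
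$$C\sum_{k=0}^{2r}d^{(k+r-u)/2}d^{(2r-k)/2}\le Cr\,d^{(3r-u)/2}.$$

Now add $m$ walks in turn. Internally disjoint paths use $gm$ distinct pairs, so they are all kept with probability $p^{gm}$. By (2), the expected number of kept $m$-tuples of such paths is at most
$$C\Lambda_g(u)^m\le Cd^{-4\ell(u-t)}.$$
Markov's inequality gives (S1).

**Property (S2).** Let $S$ be the straight shape. Give each branch hanging from $S$ one of $\ell m$ colors, uniformly and independently. By Poisson thinning, the color classes are independent. Paths whose interiors lie in different classes are internally disjoint and use different pairs. Assign $m$ colors to each of the $\ell$ segments.

It now suffices to treat one segment $[x,y]$, of length $t$, and one color. We count in $N$ certain kept paths from $x$ to $y$ whose interior has that color. We show that $\mathbb EN\ge c$ and $\mathbb EN^2\le C$, which gives $\mathbb P(N>0)\ge c^2/C$.

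*The case $g=2$.* Count the paths whose middle node hangs from the midpoint of $[x,y]$ at height $r-t/2\ge1$. Then $\mathbb EN=\Lambda_2(t)/(\ell m)$. Distinct paths are internally disjoint, so $\mathbb E[N(N-1)]\le C\Lambda_2(t)^2$.

*The case $g=3$.* Put $w=\min\{t,(r+t)/2\}$. Consider integers $i,j$ with
$$0\le i,j\le\kappa r,\qquad i+j=w,\qquad j\ne t/2.$$
There are at least $cr$ such pairs, because $w\ge cr$ and $2\kappa r-w\ge(1-\kappa)r-O(\log r)$.

For each pair, hang $z_1$ at height $r-i$ from the point of $[x,y]$ at distance $i$ from $x$. Hang $z_2$ at height $r-j$ from the point at distance $j$ from $y$. If $t\ge r$, take the two hanging paths edge-disjoint. If $t<r$, they start at the same point, and we let them share exactly their first $(r-t)/2$ edges. In both cases
$$|xz_1|=|z_1z_2|=|z_2y|=r,$$
and the extension has $(3r-t)/2$ new edges. Let $N$ count the kept paths of these shapes in the given color. By (2), $c\le\mathbb EN\le C$.

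Pairs of paths with disjoint interiors contribute at most $C\Lambda_3(t)^2$ to $\mathbb EN^2$. Since $|xz_2|=r+t-2j\ne r$, no node is $z_2$ in one path and $z_1$ in another. Given one path, a second path sharing only $z_2$ needs two further kept pairs. By Lemma 7(b), such paths have total weight at most
$$Cp^2d^{(r-t)/2+j}=C\,\frac{\Lambda_3(t)}r\,d^{\,j-\kappa r}\le C.$$
The same bound holds for paths sharing only $z_1$, with $i$ in place of $j$. Hence $\mathbb EN^2\le C$. ∎

## E Proof of Theorem 4(ii)

**The case $\beta>\frac12$ and $\kappa<1$.** Proposition 9 gives soft spheres of total radius $t=L(2\kappa-1)r+O(\log r)$. For large $r$,
$$\delta(d\lambda^2)^t\ge r^{-C}d^{\varepsilon r}\ge t^{2\ell},$$
so Lemma 8 applies.

**The remaining cases.** Here $\gamma=\kappa-\beta>0$. We allow any rule with equality in (1). Let $Z$ be the sum of $Y_{x_L}$ over all self-avoiding paths $o,x_1,\dots,x_L$ in $\bar A^{[r]}$. Each candidate path is kept with probability exactly $p^L$, so the straight shape gives
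$$\mathbb E[Z\sigma_o]\ge M:=\delta p^L(d\lambda)^{Lr}.$$

Consider two paths that share $j\le L$ nodes other than $o$, and whose endpoints are at distance $D$. Their union has a spanning tree with $2L-j$ edges. Integrating features from its leaves shows that both paths are kept with probability at most $p^{2L-j}$. The same spanning tree shows that $e\le(2L-j)r$.

By Lemma 7(a), we also have $e-D/2\le Lr$, and there are at most $r^C$ shapes. Combining the two bounds on $e$,
$$d^e\lambda^D=d^{(1-\beta)e+\beta(e-D/2)}\le(d\lambda)^{2Lr}d^{-(1-\beta)jr}.\tag{7}$$
We split $\mathbb EZ^2$ into three parts.

- Pairs with $j=0$ contribute at most $CM^2$, by Lemma 7(a).
- Pairs with $j\ge1$ and $D>0$ contribute at most $r^CM^2\sum_{j\ge1}d^{-\gamma jr}$, by (7).
- Pairs with $D=0$ contribute at most $r^C\delta p^Ld^{Lr}=r^CM^2/(\delta d^{\gamma Lr})$.

The last two parts are $o(M^2)$, so (6) finishes the proof. In both constructions, the rounding scale may be computed from our explicit moment bounds in place of the exact moments. ∎

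## F Proof of Proposition 5

**(i)** We use Theorem 1 of Abbe et al. (2018). In this range of $r$, with high probability, $A^{[r]}$ has two eigenvalues of orders $d^r$ and $(d\lambda)^r$, and the rest are at most $d^{r/2}(\log n)^{O(1)}$ in modulus.

Given $G$, the matrix $\bar A^{[r]}-pA^{[r]}$ is a sum of independent centered symmetric matrices of norm at most one. By (T2), its variance parameter is $v\le Cd^{\kappa r}\log n$. The matrix Bernstein inequality (Tropp 2012) bounds its norm, with high probability, by
$$C\big(\sqrt{v\log n}+\log n\big)=O(d^{\kappa r/2}\log n).$$
Since $\kappa>\beta$, this is negligible compared with $p(d\lambda)^r=d^{(\kappa-\beta/2)r}$. Weyl's inequality and the Davis–Kahan theorem give the claim.

**(ii)** On $T$, Lemma 7(a) with $q=2$ and the Cauchy–Schwarz inequality give
$$\mathbb E(\bar A_\theta\sigma)_o^2\le V+Cp^2\Big(\sum_k|\theta_k|(d\lambda)^k\Big)^2\le V+CVp\sum_{k\le r}(d\lambda^2)^k=(1+o(1))V.$$

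On $G$, the event in (T2) implies $(\bar A_\theta\sigma)_o^2\le CVd^{2r}\log^2n$. Since $d^{2r}\le n^{1/6}$, the coupling error in (T1) contributes $o(V)$ to the expectation on this event. Averaging over $o$ and applying Markov's inequality gives $\|\bar A_\theta\sigma\|^2=O_{\mathbb P}(nV)$. The projection in the statement therefore has squared norm $O_{\mathbb P}(\omega_n^{-2})$. ∎

## G Proof of Theorem 6

The estimator draws a graph $G'$ from the conditional law of $G$ given $\bar A^{[r]}$, and then classifies as if $G'$ were the true graph. The pair $(G,G')$ is exchangeable.

**Step 1: the two graphs have almost the same spheres.** This is an Occam argument (Blumer et al. 1987). Let $\mathcal P(\Gamma)$ be the set of pairs at distance $r$ in a graph $\Gamma$. Given $G$, all kept pairs at distance $r$ lie in $\mathcal P(\Gamma)$ with probability $(1-p)^{|\mathcal P(G)\setminus\mathcal P(\Gamma)|}$.

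The graph $G'$ has this property, and with high probability it has at most $dn$ edges. There are at most $n^{2dn}$ graphs with so few edges. A union bound and exchangeability give, with high probability,
$$|\mathcal P(G)\,\triangle\,\mathcal P(G')|\le 6dn\log n/p.$$

Put $\eta^2=12d\log n/(pd^r)$, so that $\eta\to0$. Call a node *bad* if it belongs to more than $\eta d^r$ pairs of this symmetric difference. With high probability, at most $\eta n$ nodes are bad.

Let $c_\Gamma(x,y)$ count the nodes at distance $r$ from both $x$ and $y$ in $\Gamma$. If neither $x$ nor $y$ is bad, then
$$|c_G(x,y)-c_{G'}(x,y)|\le2\eta d^r.\tag{8}$$

**Step 2: a classifier that knows $G$.** Fix an even $t\ge2$ with $\delta(d\lambda^2)^t\ge t^2$. Draw an independent $U$ uniformly from $[\frac14,\frac12]$, and define
$$F_\Gamma(x,y)=\mathbf 1\big[c_\Gamma(x,y)\ge Ud^{\,r-t/2}\big].$$

On the tree, (2) and Lemma 7(b) give $\mathbb E_S\,c(x,y)^k\le C_kd^{k(r-|xy|/2)}$ for shapes with at most three marks. Markov's inequality with $k=8$ yields (S1) for $\ell=1$. For a path of length $t$ we have $\mathbb E_S\,c(x,y)\ge d^{r-t/2}$, so the Paley–Zygmund inequality yields (S2). The constants do not depend on $t$ or $r$.

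By Lemma 8 and (T1), rounding $(F_GY)_o$ has advantage at least $a_0-o(1)$, where $a_0>0$ depends only on $d$ and $\lambda$.

**Step 3: replacing $G$ by $G'$.** Let $N_\Gamma=\{y:F_\Gamma(o,y)=1\}$. It remains to show that $N_G=N_{G'}$ with high probability. Fix $R$, and let $B_\Gamma$ be the ball of radius $R$ around $o$ in $\Gamma$. For $\Gamma\in\{G,G'\}$, (S1) and (T1) give
$$\mathbb P(N_\Gamma\not\subseteq B_\Gamma)\le C\sum_{u>R}d^ud^{-4(u-t)}+o(1).$$

Domination by a binomial branching process gives $\mathbb E|B_\Gamma|^2=O_R(1)$. The ball $B_\Gamma$ contains a bad node only if $o$ lies within distance $R$ of one. Since $o$ is uniform and independent of $(G,G')$, the Cauchy–Schwarz inequality bounds this probability by $O_R(\sqrt\eta)+o(1)$.

Outside these events, every $y\in N_G\triangle N_{G'}$ lies in $B_G\cup B_{G'}$ and satisfies (8) with $x=o$. Moreover, the threshold $Ud^{r-t/2}$ must fall between its two counts. Given $G$, $G'$ and $o$, this has probability at most $8\eta d^{t/2}$ for each such $y$. The union bound over $y$ is $O_{R,t}(\eta)$. Letting $n\to\infty$ and then $R\to\infty$ completes the proof. ∎
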